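# ONE SAMPLE SEPARATES EXPONENTIAL MULTIPLICITY FROM EXACT RECOVERY IN SHALLOW RELU NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A one-hidden-layer ReLU network with $m$ neurons and $d$ inputs has $p=m(d+1)+1$ effective parameters. We determine exactly how many random examples are needed to learn it. Consider Gaussian inputs, Gaussian hidden weights, output weights $\pm1/\sqrt m$, and any width between $(\log d)^4$ and $d/(\log d)^2$. With high probability, $p$ noiseless examples are fitted exactly by at least $e^{0.006p}$ networks of the same width whose functions are a constant distance apart. Each has its own activation label and its own component of the exact-fit fiber. Every learner, whatever its running time, then has test error bounded below by an absolute constant. With $p+1$ examples, only the target network fits, up to permutation and rescaling. The sample complexity is therefore exactly $p+1$ at every sufficiently small error tolerance, and the optimal error falls from a constant to zero in a single sample. Under output noise of size $\sigma$, the constant error persists for order $p/\log(1/\sigma)$ further examples. The proof compares the likelihood mass near the target with the total mass, and the comparison is decided by the inequality $e(\pi-2)<\pi$.

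## 1 INTRODUCTION

How many different networks explain the outputs of a given network on a finite batch? Anonymous (2026) gave this question a geometric form. Each activation label determines a linear space of outputs, called a branch. The multiplicity of an output counts the labels whose branches contain it, and a finite graph computes the components of its exact-fit fiber. These constructions apply to every batch, but they are exponentially large. They leave open what the multiplicity and the number of components typically are.

The question is most delicate when the batch size $n$ is close to the number $p$ of effective parameters. For $n<p$, a continuum of networks fits the data. For $n=p$, the linearized equations at the target already have a unique solution. This suggests the picture familiar from Gaussian linear regression, where the optimal error is proportional to $1-n/p$ and reaches zero at $n=p$. In that picture, any ambiguity that remains near the threshold is harmless for prediction.

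We show that this picture fails for ReLU networks. At $n=p$ the target is locally identifiable, but the same outputs have exponentially many other isolated explanations. These compute substantially different functions, and no procedure can select the right one. A single further example eliminates all of them.

The paper makes three contributions.

1. At $n=p$, the fiber contains exponentially many well-separated networks, with an explicit lower bound on the exponent (Theorem 1). This is the main result. At $n=p+1$ it contains one network up to symmetry (Theorem 2).
2. Every learner has constant test error at $n=p$, so the sample complexity is exactly $p+1$ (Theorem 4).
3. With noise of size $\sigma$, constant error persists up to $p+\Omega(p/\log(1/\sigma))$ examples (Theorem 5).

**Implications.** Local identifiability, even with a polynomially conditioned Jacobian, does not imply approximate learnability. Uniqueness just above the parameter count is also fragile: inverse-polynomial noise restores a constant error for order $p/\log p$ further examples.

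## 2 BACKGROUND

### 2.1 Branches and the random model

We use the terminology of Anonymous (2026). Write $\widetilde x=(x,1)$ and $u_j=(w_j,b_j)$. A width-$m$ network computes

$$f(x)=\beta_0+\sum_{j=1}^m\alpha_j\,\mathrm{ReLU}(u_j^\top\widetilde x),\qquad x\in\mathbb R^d.$$

Positive rescaling of the neurons leaves $p=m(d+1)+1$ effective parameters. For a batch $X=(x_1,\dots,x_n)$, the evaluation map $E_X$ lists the $n$ outputs. The *fiber* $\mathcal F_y$ consists of all parameters with output vector $y$, with no restriction on the output weights.

The *label* $a=(s^{(1)},\dots,s^{(m)})$ of a parameter has entries $s^{(j)}_i=\mathbf 1\{u_j^\top\widetilde x_i>0\}$. Parameters with a given label and no zero preactivation form a *strict cell*. If $\widetilde X$ has rows $\widetilde x_i^\top$, the branch matrix and the branch are

$$B_a=\big[\mathbf 1_n\ \ \mathrm{diag}(s^{(1)})\widetilde X\ \cdots\ \mathrm{diag}(s^{(m)})\widetilde X\big]\in\mathbb R^{n\times p},\qquad V_a=\operatorname{im}B_a .$$

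The output vector is $B_a$ applied to $(\beta_0,\alpha_1u_1,\dots,\alpha_mu_m)$. The *algebraic multiplicity* $b_{\rm lab}(y)$ counts the labels of strict cells with $y\in V_a$, up to neuron order.

**The target.** Fix arbitrary signs $\varepsilon_j\in\{-1,1\}$ and set $\alpha_j=\varepsilon_j/\sqrt m$. Networks with these output weights are written $f_\theta$, where $\theta=(\beta_0,W,b)\in\mathbb R^p$ and $W$ has rows $w_j^\top$. The target and the inputs are independent, with

$$\theta\sim\mu:=N(0,I_p/d),\qquad x_1,\dots,x_n\sim N(0,I_d).$$

Unless noise is specified, $y=E_X(\theta)$. The density of $\mu$ is $\rho$. For functions, $\|\cdot\|$ is the $L^2$ norm under $N(0,I_d)$. With this scaling, the target function has variance of order one.

**Asymptotics.** Throughout, $L=\log d$, and

$$d\to\infty,\qquad L^4\le m\le d/L^2. \tag{1}$$

"With high probability" means with probability $1-o(1)$, uniformly in $m$ and the signs. The letters $c,C$ denote positive absolute constants. We call $\theta$ *balanced* if

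$$\max\{\|WW^\top-I_m\|_{\rm op},\ |b|,\ |\beta_0|\}\le L^{-1/2}. \tag{2}$$

Under $\mu$, the left side is $O(\sqrt{m/d})=O(1/L)$ with high probability (Vershynin, 2018, Theorem 4.6.1).

### 2.2 Related work

**Identifiability from finite samples.** For analytic families with $p$ parameters, $2p+1$ generic samples distinguish all functions (Sontag, 2002). Grohs & Trödler (2026) study tanh networks. For ReLU networks, Stock & Gribonval (2023) and Bona-Pellissier et al. (2022) give conditions for local identifiability from finite sets, and Grillo & Montúfar (2026) study identifiability from the whole function. Xia & Xu (2025) identify a shallow network from $(2m+2)md$ points tailored to it and ask for the minimal sample size. Montanari & Zhong (2022) prove that the random tangent feature matrix has full row rank when the parameter count exceeds $n$ by a polylogarithmic factor.

**Optimal learning of random networks.** Asymptotic Bayes errors at fixed $n/d$ have been obtained for one unit (Barbier et al., 2019) and for a fixed number of units (Aubin et al., 2018). At growing width, Maillard et al. (2024) treat quadratic activations, and Barbier et al. (2025) give statistical-physics predictions for general ones. These limits do not resolve individual samples. The closest analogue of our transition is real phase retrieval. There, $d$ measurements $|w^\top x_i|$ admit $2^d$ solutions, while $d+1$ determine a generic $w$ up to sign (Balan et al., 2006). Those solutions come from changing the signs of the measurements, a construction that is unavailable for a sum of many neurons.

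**Techniques.** Comparing the mass near a planted solution with the total mass goes back to Franz & Parisi (1995). Rigorous uses include Achlioptas & Coja-Oghlan (2008) and Reeves et al. (2019). Our singular-value bound follows the compressible/incompressible method of Rudelson & Vershynin (2008). The uniqueness proof combines a genericity argument in the spirit of Connelly (2005) with an elementary relative of Odlyzko's (1988) theorem on binary vectors in a random span.

**Relation to prior work.** Uniqueness at $p+1$ agrees with the usual dimension count and is the easier half of our result. The main new statement is that $p$ examples leave exponentially many real solutions and a constant error. To our knowledge, neither conclusion was previously proved for ReLU networks of growing width.

## 3 EXACT-FIT FIBERS AT THE PARAMETER COUNT

We first describe the fiber at $n=p$ and at $n=p+1$, then state the consequences for learning.

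### 3.1 From exponential multiplicity to uniqueness

Since $e(\pi-2)=3.1031\ldots<\pi$, the constant

$$\kappa=\frac12\log\frac{\pi}{e(\pi-2)}=0.00615\ldots$$

is positive.

**Theorem 1 (Exponential multiplicity).** *Let $n=p$. For every $\kappa'\in(0,\kappa)$ there is $\delta>0$ such that, with high probability, there are at least $e^{\kappa'p}$ parameters $\theta_k\in\mathbb R^p$ satisfying*

$$E_X(\theta_k)=y,\qquad \|f_{\theta_k}-f_{\theta_l}\|\ge\delta\quad(k\ne l).$$

*Each $\theta_k$ is balanced and lies in a strict cell with invertible branch matrix.*

These solutions satisfy their activation inequalities, so they are more than algebraic explanations. They also share the target's output weights and have nearly orthonormal hidden weights. The ambiguity does not come from large weights or nearly coincident neurons. The proof is in Appendix C.1.

**Theorem 2 (One more sample).** *Let $n=p+1$. With high probability, $b_{\rm lab}(y)=1$, and every element of $\mathcal F_y$ is obtained from the target by permuting and positively rescaling its neurons.*

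**Corollary 3 (Labels and components).** *With high probability, at $n=p$ the output $y$ is realized in strict cells of at least $e^{0.006p}$ labels, and $\mathcal F_y$ has at least that many path components. Both counts are modulo neuron permutations. At $n=p+1$ the fiber has exactly $m!$ components, which are permutations of one another.*

Both proofs are in Appendix D. There are only $e^{O(p\log m)}$ labels at $n=p$ (Cover, 1965), so the exponent has the largest possible order up to a factor $\log m$.

### 3.2 The exact sample complexity

A *learner* is any measurable, possibly randomized, rule that maps $(X,y)$ to a square-integrable function $\widehat f$. It may know $m$, the signs $\varepsilon_j$ and the law $\mu$, and it need not return a network.

**Theorem 4 (A transition in one sample).** *There is an absolute constant $\delta_0>0$ such that:*

1. *if $n\le p$, then $\mathbb P(\|\widehat f-f_\theta\|<\delta_0)\to0$, uniformly over all learners;*
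2. *if $n\ge p+1$, then with high probability every width-$m$ network that fits the data computes $f_\theta$ on all of $\mathbb R^d$.*

Thus reaching any error below $\delta_0$, with any fixed success probability in $(0,1)$, takes exactly $p+1$ examples once $d$ is large. Approximate learning at this accuracy saves no samples over exact recovery.

### 3.3 Finite precision

The last sample can remove exponentially many alternatives because it is an exact real number. Noise delays the transition.

**Theorem 5 (Persistence under noise).** *There is an absolute constant $\sigma_0>0$ with the following property. Fix $K>0$, let $d^{-K}\le\sigma\le\sigma_0$, and let $y=E_X(\theta)+\xi$, where $\xi$ is independent and uniform on $[-\sigma,\sigma]^n$. If*

$$n\le p+\frac{\kappa\,p}{2\log(1/\sigma)},$$

*then $\mathbb P(\|\widehat f-f_\theta\|<\delta_0)\to0$, uniformly over all learners.*

The constant $\delta_0$ is the one in Theorem 4 and does not shrink with $\sigma$. Appendix C proves Theorems 4 and 5.

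## 4 LOCAL AND TOTAL LIKELIHOOD MASS

We do not construct the alternative solutions. We show that the parameters near the target account for an exponentially small fraction of the likelihood of $y$. The rest must come from distant solutions. Fix a constant $0<\eta\le10^{-3}$. The statements below hold for all sufficiently large $d$.

### 4.1 Mass near the target

For balanced $\theta$, let $\Pi$ be the projection onto the orthogonal complement of the row space of $W$. For another parameter $\theta'$, put

$$G=G(\theta,\theta')=W'\Pi W'^\top,\qquad \mathcal N(\theta)=\{\theta'\text{ balanced}:\operatorname{tr}G\le\eta^{53}m\}.$$

The matrix $G$ is the conditional covariance of the preactivations of $\theta'$ given those of $\theta$. The neighborhood $\mathcal N(\theta)$ contains every balanced parameter whose function is sufficiently close to $f_\theta$.

**Proposition 6 (Separation).** *If $\theta,\theta'$ are balanced, then $\|f_\theta-f_{\theta'}\|^2\ge\operatorname{tr}G/(13m)$.*

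At resolution $\sigma$, the likelihood mass of this neighborhood is

$$Z_\sigma(\theta,X,y)=(2\sigma)^{-n}\,\mu\{\theta'\in\mathcal N(\theta):\|E_X(\theta')-y\|_\infty\le\sigma\}.$$

**Proposition 7 (Local mass).** *Fix $K>0$. For balanced $\theta$, $n\ge p$, $d^{-K}\le\sigma\le1$ and every $\xi\in\mathbb R^n$,*

$$\mathbb E_X\,Z_\sigma\big(\theta,X,E_X(\theta)+\xi\big)\le(2/\pi)^{n/2}\,\sigma^{-(n-p)}\,e^{51\eta n}.$$

The main step is a small-ball estimate for $f_{\theta'}(x)-f_\theta(x)$. It must hold for every spectrum of $G$ and at inverse-polynomial resolution. Since $\kappa$ is small, it cannot lose even one percent in its constant. We obtain it by finding a Gaussian direction along which the target is constant and the competing network is monotone with a controlled slope.

### 4.2 Total mass

The identity $\mathrm{ReLU}(z)=z/2+|z|/2$ splits the outputs into an affine part, which occupies only $d+1=o(n)$ dimensions, and a remainder of variance about $(1-2/\pi)/4$. This gives a reference density that is large at typical outputs.

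**Proposition 8 (Total mass).** *For $p\le n\le2p$ there is a probability density $g_X$ on $\mathbb R^n$, depending only on $X$ and $\eta$, such that with high probability*

$$g_X(y)\ge\Big(\frac{e(\pi-2)}2\Big)^{-n/2}e^{-8\eta n}\qquad\text{whenever }\|y-E_X(\theta)\|_\infty\le\eta .$$

The true density of $y$ is rarely much smaller than a fixed reference density. Up to the error terms, the posterior mass near the target is therefore at most

$$\Big(\frac2\pi\cdot\frac{e(\pi-2)}2\Big)^{n/2}\sigma^{-(n-p)}=e^{-\kappa n}\,\sigma^{-(n-p)}.$$

At $n=p$ the resolution drops out. A polynomial lower bound on the least singular value of the square branch matrix then transfers the estimate to exact solutions. Appendix B proves the three propositions.

## 5 CONCLUSION

For random shallow ReLU networks in the range (1), the label multiplicity, the number of fiber components modulo permutations, and the optimal test error all collapse between $p$ and $p+1$ examples. The results are information-theoretic and give no efficient recovery algorithm. The constant $\delta_0$ produced by the proof is very small, and $\kappa$ is only a lower bound on the multiplicity exponent. The argument also uses the equal magnitudes of the output weights. Sharp constants, general output weights and widths of order $d$ or larger remain open.

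## A ACTIVATION PATTERNS AND BRANCH MATRICES

We use Gaussian concentration and Talagrand's convex concentration inequality in the following form (Boucheron et al., 2013). Let $\phi\ge0$ be a 1-Lipschitz function of a standard Gaussian vector, or a convex 1-Lipschitz function of independent variables that each lie in an interval of length one. Then

$$\mathbb P\big(|\phi-(\mathbb E\phi^2)^{1/2}|\ge u\big)\le Ce^{-cu^2}. \tag{3}$$

By (1), $p\le d^2$, and both $m^2L$ and $dL^3$ are $o(p)$.

### A.1 Nearly independent activations

For $z\in\mathbb R^m$ write $t(z)=(\varepsilon_j\mathbf 1\{z_j>0\})_{j\le m}$. The next lemma holds for every choice of signs.

**Lemma 9 (Activation vectors).** *Let $z\sim N(b,\Sigma)$, where $|b|\le\eta$ and $\|\Sigma-I\|_{\rm op}\le\eta$. For $0\preceq Q\preceq\ell I$ and $0<h\le1$,*

$$\mathbb P\Big(t(z)^\top Q\,t(z)<\frac{1-36\eta}4\operatorname{tr}Q\Big)\le Ce^{-c\eta^2\operatorname{tr}Q/\ell},\qquad \mathbb P\big(\#\{j:|z_j|\le h\}>2hm\big)\le e^{-hm/3}.$$

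*Proof.* Write

$$z=\sqrt{1-\eta}\,g+\omega, \tag{4}$$

where $g$ is standard Gaussian and $\omega$ is an independent Gaussian vector with mean $b$ and covariance at most $2\eta I$. Given $\omega$, the coordinates of $z$ are independent and have densities at most $1/2$. The second claim follows from the Chernoff bound.

The density bound also gives $|\mathbb P(z_j>0\mid\omega)-\frac12|\le|\omega_j|$. Hence $\operatorname{Var}(t_j\mid\omega)\ge\frac14-\omega_j^2$, and

$$\mathbb E[t^\top Qt\mid\omega]\ge\tfrac14\operatorname{tr}Q-\sum_jQ_{jj}\omega_j^2 .$$

The last sum has mean at most $3\eta\operatorname{tr}Q$. Its square root is a $\sqrt{2\eta\ell}$-Lipschitz function of a standard Gaussian vector. By (3), the sum is at most $8\eta\operatorname{tr}Q$ except with probability $Ce^{-c\operatorname{tr}Q/\ell}$.

For such $\omega$, apply (3) to the convex $\sqrt\ell$-Lipschitz function $|Q^{1/2}t|$, with deviation $\eta\sqrt{\operatorname{tr}Q}$. The first claim follows because $\sqrt{1/4-8\eta}-\eta\ge\sqrt{1/4-9\eta}$. □

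### A.2 The square branch matrix

**Lemma 10 (Polynomial invertibility).** *Let $\theta$ be balanced, let $n=p$, and let $a$ be the label of $\theta$ on $X$. With probability at least $1-d^{-3}$, the least singular value of $B_a$ is at least $d^{-9}$.*

*Proof.* The rows are independent copies of $R(x)=(1,s_1\widetilde x,\dots,s_m\widetilde x)$, where $s_j=\mathbf 1\{u_j^\top\widetilde x>0\}$. For a unit vector $\nu=(\nu_0,\nu_1,\dots,\nu_m)$ with $\nu_j\in\mathbb R^{d+1}$ for $j\ge1$,

$$\langle R,\nu\rangle=\nu_0+\sum_{j=1}^ms_j\nu_j^\top\widetilde x .$$

*A fixed vector.* We first show that

$$\mathbb P(|\langle R,\nu\rangle|\ge c/m)\ge c. \tag{5}$$

If $|\nu_j|\le1/(10m)$ for all $j\ge1$, then $|\nu_0|\ge0.99$ and the sum has expected modulus at most $1/10$. Markov's inequality gives (5).

Otherwise choose $j\ge1$ with $|\nu_j|>1/(10m)$. Let $v$ be a unit vector in the row space of $W$ orthogonal to all $w_l$ with $l\ne j$. Write $x=x'+\zeta v$ with $x'\perp v$. Given $x'$, the quantity $\langle R,\nu\rangle$ is affine in $\zeta$ on each side of

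$$\zeta_0=-(w_j^\top x'+b_j)/(w_j^\top v).$$

Balance gives $(w_j^\top v)^2\ge1-o(1)$ and $|w_j|^2\le1+o(1)$, so $|\zeta_0|<1$ with probability $1-o(1)$.

Up to sign, the two affine pieces differ by $\nu_j^\top(x'+\zeta v,1)$. This function of $\zeta$ has a fixed slope and a Gaussian intercept, whose mean squares sum to $|\nu_j|^2$. With probability at least $1/2$, one of the pieces therefore has coefficient norm at least $c/m$. Such an affine function has modulus at least $c/m$, with a smaller $c$, on a quarter of each of the intervals $[1,2]$ and $[-2,-1]$. This proves (5).

*Compressible vectors.* Let $M\in\mathbb R^{m\times d}$ collect the first $d$ coordinates of $\nu_1,\dots,\nu_m$, and let $k_0=\lceil L^2\rceil$. Call $\nu$ compressible if $M\Pi$ is within Frobenius distance $d^{-2}$ of a matrix of rank at most $k_0$. The remaining components of $\nu$ have dimension $O(m^2)$. Discretizing them and the two factors of the low-rank matrix gives a $4d^{-2}$-net of the compressible unit vectors, of size

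$$\exp\big(O((m^2+k_0d)L)\big)=e^{o(p)}.$$

Fix $p-1$ rows. By (5), except with probability $e^{-cp}$, every net point has inner product of modulus at least $c/m$ with one of them. Except with probability $e^{-cd}$, all rows have norm at most $d$. Since $4/d=o(1/m)$, no compressible vector is then orthogonal to these rows.

*Incompressible vectors.* If $\nu$ is not compressible, the $k_0$-th largest eigenvalue of $M\Pi M^\top$ is at least $d^{-4}/m\ge d^{-5}$. Apply Lemma 9, with $\eta=10^{-3}$ and all signs positive, to the projection onto its top $k_0$ eigenvectors. It gives $s^\top M\Pi M^\top s\ge d^{-5}$ except with probability $Ce^{-cL^2}$. Given $Wx$, the variable $\langle R,\nu\rangle$ is Gaussian with variance $s^\top M\Pi M^\top s$. Thus

$$\mathbb P(|\langle R,\nu\rangle|\le d^{-8})\le d^{-11/2}+Ce^{-cL^2}.$$

For each row, condition on the others and take $\nu$ orthogonal to them. By a union bound, with probability at least $1-d^{-3}$ every row has distance at least $d^{-8}$ from the span of the others. These distances are the reciprocals of the column norms of $B_a^{-1}$. Hence $\|B_a^{-1}\|_{\rm op}\le\sqrt p\,d^8\le d^9$. □

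## B PROOFS OF THE MASS ESTIMATES

### B.1 Separation

*Proof of Proposition 6.* Gaussian integration by parts gives

$$H_\theta:=\mathbb E\big[f_\theta(x)(xx^\top-I)\big]=m^{-1/2}\,W^\top\mathrm{diag}(\varepsilon_j\varphi_j)\,W,$$

where $\varphi_j$ is the density of $w_j^\top x+b_j$ at zero. By balance, $\varphi_j=(1+o(1))/\sqrt{2\pi}$. Projecting onto the Hermite polynomials of degree two and using $H_\theta\Pi=0$, we obtain

$$\|f_\theta-f_{\theta'}\|^2\ge\tfrac12\|H_\theta-H_{\theta'}\|_F^2\ge\tfrac12\|H_{\theta'}\Pi\|_F^2\ge\frac{1-o(1)}{4\pi m}\|W'\Pi\|_F^2 .$$

The last step uses the balance of $\theta'$. Finally, $\|W'\Pi\|_F^2=\operatorname{tr}G$ and $4\pi<13$. □

### B.2 The small-ball estimate

For balanced $\theta,\theta'$ define

$$S_\sigma(\theta,\theta')=\sup_{\xi\in\mathbb R}\mathbb P_x\big(|f_{\theta'}(x)-f_\theta(x)-\xi|\le\sigma\big).$$

We first bound this probability using only a part $Q$ of the conditional covariance $G$. We then choose $Q$ from the spectrum of $G$.

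**Lemma 11 (A monotone direction).** *Let $0<r\le1$ and $0<\ell\le\eta^6r^3$. Suppose $0\preceq Q\preceq G$, $Q\preceq\ell I$, and $\tau:=\operatorname{tr}Q/m\ge r\ell$. Then, for every $\sigma>0$,*

$$S_\sigma(\theta,\theta')\le\frac{2\sigma}{1-40\eta}\sqrt{\frac2{\pi\tau}}+Ce^{-c\eta^2rm}.$$

*Proof.* The vector $W'\Pi x$ has law $N(0,G)$. It is independent of $(I-\Pi)x$, which determines $f_\theta(x)$. On an enlarged probability space we can therefore write

$$W'x+b'=z+Q^{1/2}g,$$

where $z\sim N(b',W'W'^\top-Q)$ and $g\sim N(0,I_m)$ is independent of $(z,f_\theta(x))$. Lemma 9 applies to $z$, since $L^{-1/2}+\ell\le\eta$.

Put $t=t(z)$ and $h=\eta^2r$, so that $\ell\le h^3$ and $\ell h\le\eta^2\tau$. Except with probability $Ce^{-c\eta^2rm}$,

$$|Q^{1/2}t|^2\ge(1-36\eta)\,m\tau/4,\qquad \#\{j:|z_j|\le h\}\le2hm .$$

Condition on such a $z$ and on $f_\theta(x)$.

Suppose $|g|^2\le2m$. A coordinate with $|z_j|>h$ changes sign only if $|(Q^{1/2}g)_j|>h$. Hence $t'=t(z+Q^{1/2}g)$ satisfies

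$$|t'-t|^2\le2hm+2\ell m/h^2\le4hm .$$

Let $v=Q^{1/2}t/|Q^{1/2}t|$, write $g=g'+\zeta v$ with $g'\perp v$, and condition also on $g'$. Then $\zeta$ is standard Gaussian, and the condition $|g|^2\le2m$ restricts it to an interval. On that interval, $f_{\theta'}(x)$ is a continuous piecewise affine function of $\zeta$ with slope

$$m^{-1/2}\,t'^\top Q^{1/2}v\ \ge\ m^{-1/2}\big(|Q^{1/2}t|-\sqrt\ell\,|t'-t|\big)\ \ge\ \frac{\sqrt\tau}2\big(\sqrt{1-36\eta}-4\eta\big)\ \ge\ \frac{\sqrt\tau}2(1-40\eta).$$

Within the interval, it lies in a prescribed window of length $2\sigma$ on a set of length at most $4\sigma/(\sqrt\tau(1-40\eta))$. Multiply by the maximal Gaussian density $(2\pi)^{-1/2}$ and add $\mathbb P(|g|^2>2m)\le e^{-cm}$. □

**Lemma 12 (Small balls and the determinant).** *Fix $K>0$. Let $\theta$ be balanced, $\theta'\in\mathcal N(\theta)$, $\gamma=(\det G)^{1/m}$ and $d^{-K}\le\sigma\le1$. Then*

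$$S_\sigma(\theta,\theta')\le2\sigma\,e^{50\eta}\sqrt{\frac2{\pi\max\{\gamma,\sigma^2\}}}.$$

*Proof.* If $\gamma\le\sigma^2$, the right side exceeds one. Assume $\gamma>\sigma^2$, and let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of $G$. The trace bound gives $\gamma\le\eta^{53}$ and $\lambda_k\le m/k$. We find a matrix $Q$ satisfying the hypotheses of Lemma 11 with $r\ge L^{-2}$ and $\tau\ge e^{-6\eta}\gamma$.

*Case 1: $\eta^6(k/m)^5\lambda_k\ge\gamma$ for some $k\ge m/L^2$.* Set $r=k/m$ and $\ell=\eta^6r^4\lambda_k$. Let $Q$ be $\ell$ times the projection onto the top $k$ eigenvectors of $G$. Then $Q\preceq G$, $\ell\le\eta^6r^3$, and $\tau=r\ell\ge\gamma$.

*Case 2: there is no such $k$.* Set $\ell=\eta^{-11}\gamma$, and obtain $Q$ from $G$ by replacing each $\lambda_k$ with $\min\{\lambda_k,\ell\}$. For $k\ge m/L^2$ we have $\lambda_k/\ell\le(\eta m/k)^5$. For smaller $k$ we have $\log(\lambda_k/\ell)\le\log(m/\sigma^2)\le(2K+1)L$. Consequently

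$$\frac1m\log\frac{\det G}{\det Q}=\frac1m\sum_k\log_+\frac{\lambda_k}{\ell}\le\frac{2K+1}{L}+5\int_0^\eta\log\frac\eta u\,du\le6\eta .$$

The arithmetic–geometric mean inequality gives $\tau\ge e^{-6\eta}\gamma\ge\eta^{12}\ell$. Take $r=\eta^{12}$. Then $\ell\le\eta^{42}=\eta^6r^3$, as required.

In both cases Lemma 11 and $m\ge L^4$ give

$$S_\sigma(\theta,\theta')\le2\sigma e^{45\eta}\sqrt{2/(\pi\gamma)}+Ce^{-c\eta^2L^2}.$$

The last term is $o(\sigma)$, and $\gamma\le1$, so it can be absorbed. □

### B.3 Local mass

*Proof of Proposition 7.* The inputs are independent, so Fubini's theorem and Lemma 12 give

$$\mathbb E_XZ_\sigma\le(2/\pi)^{n/2}e^{50\eta n}\int_{\mathcal N(\theta)}\max\{\gamma,\sigma^2\}^{-n/2}\,d\mu(\theta'). \tag{6}$$

Put $k=(d-3m)/2$. Since $0\le n-2mk=n-p+O(m^2)$ and $m^2L=o(p)$, the integrand is at most

$$\sigma^{-(n-2mk)}(\det G)^{-k}\le\sigma^{-(n-p)}e^{o(p)}(\det G)^{-k}.$$

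Under $\mu$, the matrices $W'\Pi$ and $W'(I-\Pi)$ are independent. We treat them in turn.

The matrix $dG$ is an $m\times m$ Wishart matrix with $d-m$ degrees of freedom. By Bartlett's decomposition (Muirhead, 1982), its determinant is a product of independent variables $\chi^2_l$ with $l=d-2m+1,\dots,d-m$. For these values, $l/2-k\in[m/2,m]$. Stirling's formula gives

$$\mathbb E(\chi_l^2/d)^{-k}=(d/2)^k\,\frac{\Gamma(l/2-k)}{\Gamma(l/2)}=e^{d/2+O(mL)}.$$

Hence $\mathbb E(\det G)^{-k}=e^{p/2+o(p)}$.

The variable $d\|W'(I-\Pi)\|_F^2$ has law $\chi^2_{m^2}$. On $\mathcal N(\theta)$, balance and the trace bound force it to be at least $(1-\eta^{53}-L^{-1/2})md$. The Chernoff bound $\mathbb P(\chi_l^2\ge u)\le(eu/l)^{l/2}e^{-u/2}$, valid for $u\ge l$, shows that this event has probability at most $e^{-(1-\eta^{53})p/2+o(p)}$.

Multiplying the two bounds, the integral in (6) is at most $\sigma^{-(n-p)}e^{\eta^{53}p/2+o(p)}\le\sigma^{-(n-p)}e^{\eta n}$. □

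### B.4 Total mass

*Proof of Proposition 8.* Condition on a balanced $\theta$. Deleting the biases changes $f_\theta$ by at most $|\beta_0|+|b|=o(1)$ at every input. What remains is a linear function plus

$$\psi(x)=\frac1{2\sqrt m}\sum_j\varepsilon_j|w_j^\top x|.$$

The absolute value is even, so its Hermite expansion gives $|\operatorname{Cov}(|w_j^\top x|,|w_l^\top x|)|\le C(w_j^\top w_l)^2$. Moreover,

$$\sum_{j\ne l}(w_j^\top w_l)^2\le m\|WW^\top-I\|_{\rm op}^2=o(m).$$

Hence $\operatorname{Var}\psi=v_0+o(1)$, where $v_0=(\pi-2)/(4\pi)$.

The function $\psi$ is 1-Lipschitz, so its centered fourth moment is bounded. Let $T=\operatorname{im}\widetilde X$, which has dimension $d+1$ and contains the constant vectors. Put $v_1=(\sqrt{v_0}+2\eta)^2$. By Chebyshev's inequality for $\sum_i(\psi(x_i)-\mathbb E\psi)^2$, with high probability every $y$ in the statement satisfies $\operatorname{dist}(y,T)^2\le nv_1$. Also $\mathbb E|E_X(\theta)|^2=O(nm)=O(d^3)$, so with high probability every such $y$ satisfies $|y|^2\le d^4$.

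Let $g_X$ be the centered Gaussian density with variance $v_1$ on $T^\perp$ and variance $d^4$ on $T$. Then

$$g_X(y)\ge(2\pi ev_1)^{-n/2}e^{-O(dL)}.$$

The claim follows from $2\pi ev_0=e(\pi-2)/2$, $\sqrt{v_1/v_0}\le e^{7\eta}$ and $dL=o(n)$. □

## C EXPONENTIAL MULTIPLICITY AND LOWER BOUNDS FOR LEARNING

### C.1 Exact outputs

*Proof of Theorem 1.* Choose $\eta$ with $0<60\eta<\kappa-\kappa'$, and put $\delta=(\eta^{53}/26)^{1/2}$. We work in the space $\mathbb R^p$ of parameters with output weights $\varepsilon_j/\sqrt m$.

*The posterior.* On each strict cell, $E_X:\mathbb R^p\to\mathbb R^p$ is linear. Its matrix $J$ is $B_a$ with the $j$-th neuron block multiplied by $\varepsilon_j/\sqrt m$. Let $N_X$ be the union of the images of the singular cells and of the activation hyperplanes. It lies in finitely many proper subspaces. An invertible cell maps only a null set into $N_X$, so Lemma 10 shows that $y\notin N_X$ with high probability.

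For $y\notin N_X$ there are finitely many solutions, at most one in each cell. Define

$$q_X(y)=\sum_{\theta':\,E_X(\theta')=y}\frac{\rho(\theta')}{|\det J(\theta')|}.$$

Changing variables in each cell shows that $q_X$ is the density of $y$ outside $N_X$, given $X$. It also shows that, given $(X,y)$, the target equals a solution $\theta'$ with probability $\rho(\theta')/(|\det J(\theta')|\,q_X(y))$. Furthermore,

$$\mathbb P\big(y\notin N_X,\ q_X(y)<g_X(y)/d\big)\le\mathbb E\int\frac{g_X(y)}d\,dy=\frac1d. \tag{7}$$

*Thickening the solutions.* Call a pair $(\theta',X)$ *regular* if:

- $\theta'$ satisfies (2) with the right side halved;
- $|\widetilde x_i|\le2\sqrt d$ and $|u_j'^\top\widetilde x_i|\ge d^{-4}$ for all $i,j$;
- the least singular value of $J(\theta')$ is at least $d^{-10}$.

There are at most $d^3$ preactivations, each with bounded density. Together with Lemma 10, this shows that the target pair $(\theta,X)$ is regular with high probability.

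Let $Z(\theta,X)$ be the sum of $\rho(\theta')/|\det J(\theta')|$ over all $\theta'$ such that $(\theta',X)$ is regular, $E_X(\theta')=E_X(\theta)$, and $\operatorname{tr}G(\theta,\theta')\le\eta^{53}m/2$. Set $\sigma=d^{-16}$. To each such $\theta'$ attach the parallelepiped

$$\theta'+J(\theta')^{-1}[-\sigma,\sigma]^p,$$

which has volume $(2\sigma)^p/|\det J(\theta')|$.

Its points are within distance $d^{10}\sigma\sqrt p\le d^{-5}$ of $\theta'$. Their preactivations differ from those of $\theta'$ by at most $2d^{-9/2}<d^{-4}$, so they lie in the same cell. Thus the parallelepipeds are disjoint, and their outputs are within $\sigma$ of $y=E_X(\theta)$ in every coordinate. Each is contained in $\mathcal N(\theta)$, and $\rho\ge\rho(\theta')/2$ on it. Consequently

$$Z(\theta,X)\le2Z_\sigma(\theta,X,y).$$

Apply Proposition 7 and Markov's inequality to this bound. Bound $q_X(y)$ from below by (7) and Proposition 8. With high probability,

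$$\frac{Z(\theta,X)}{q_X(y)}\le d^2\Big(\frac{e(\pi-2)}\pi\Big)^{p/2}e^{59\eta p}\le e^{-(\kappa-60\eta)p}. \tag{8}$$

*Packing.* Call $(\theta,X)$ *good* if it is regular, $E_X(\theta)\notin N_X$, and (8) holds. The target pair is good with probability $1-o(1)$. By Markov's inequality, with high probability over $(X,y)$ the good solutions have posterior mass at least $1/2$.

Suppose $\theta_1,\theta_2$ are good solutions with $\|f_{\theta_1}-f_{\theta_2}\|<\delta$. By Proposition 6, $\theta_2$ contributes to $Z(\theta_1,X)$. Therefore, for every good solution $\theta_1$,

$$\mathbb P\big((\theta,X)\text{ is good},\ \|f_\theta-f_{\theta_1}\|<\delta\ \big|\ X,y\big)\le e^{-(\kappa-60\eta)p}. \tag{9}$$

Take a maximal family of good solutions whose functions are pairwise at least $\delta$ apart. The open $\delta$-balls around them cover all good solutions. By (9), the family has at least $\frac12e^{(\kappa-60\eta)p}\ge e^{\kappa'p}$ members. Regularity gives the remaining assertions. □

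*Proof of Theorem 4.* Take $\eta=\kappa/240$ and $\delta_0=\delta/2$ in the preceding proof. A learner can discard examples, so for part 1 it suffices to treat $n=p$.

Condition on $(X,y)$ and on the learner's internal randomness. If any good solution is at distance less than $\delta_0$ from $\widehat f$, then all such solutions are at distance less than $\delta$ from it. By (9),

$$\mathbb P(\|\widehat f-f_\theta\|<\delta_0)\le\mathbb P\big((\theta,X)\text{ is not good}\big)+e^{-3\kappa p/4}=o(1).$$

The bound does not depend on the learner. Part 2 is Theorem 2 applied to the first $p+1$ examples. □

### C.2 Noisy outputs

*Proof of Theorem 5.* Keep $\eta=\kappa/240$ and put $\sigma_0=\eta$. It suffices to treat the largest permitted $n$, which lies between $p$ and $2p$. Given $X$, the output vector has density

$$q_X(y)=(2\sigma)^{-n}\mu\{\theta':\|E_X(\theta')-y\|_\infty\le\sigma\}.$$

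The posterior mass of $\mathcal N(\theta)$ is $Z_\sigma(\theta,X,y)/q_X(y)$. As in (7), $q_X(y)\ge g_X(y)/d$ with high probability. Propositions 7 and 8 then show that, with high probability, this mass is at most

$$e^{-(\kappa-60\eta)n}\sigma^{-(n-p)}\le e^{-3\kappa p/4}\,e^{\kappa p/2}=o(1).$$

Draw $\theta'$ from the posterior, conditionally independently of $\theta$ and the learner. Its marginal law is $\mu$, so it is balanced with high probability. We have just shown that $\theta'\notin\mathcal N(\theta)$ with high probability. Proposition 6 gives $\mathbb P(\|f_\theta-f_{\theta'}\|<2\delta_0)=o(1)$.

Let $\phi$ be the conditional probability of $\|\widehat f-f_\theta\|<\delta_0$ given $(X,y,\widehat f)$. By the triangle inequality,

$$(\mathbb E\phi)^2\le\mathbb E\phi^2\le\mathbb P(\|f_\theta-f_{\theta'}\|<2\delta_0)=o(1).\qquad\square$$

## D UNIQUENESS AND FIBER COMPONENTS

*Proof of Theorem 2.* Let $a$ be the target's label, and let $A$ be the $n\times m$ binary matrix with columns $s^{(j)}$. By Lemma 10 and a union bound, with high probability every $p$ rows of $B_a$ are independent. Then $\dim V_a=p$, the matrix $A$ has rank $m$, and $V_a$ contains no coordinate vector $e_i$.

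*Binary vectors in the span.* We claim that, with high probability, the only binary vectors in $\operatorname{im}A$ are zero and the columns of $A$. Condition on a balanced $\theta$, and let $s\in\{0,1\}^m$ be the activation vector of a fresh input. Fix $v\in\mathbb R^m$ that is neither zero nor a standard basis vector.

If $v$ has one nonzero entry, then $s^\top v\notin\{0,1\}$ with probability $1/2-o(1)$. Otherwise choose two nonzero entries $v_j,v_l$. With the other bits fixed, the four values of $(s_j,s_l)$ give at least three values of $s^\top v$. Use (4) with $L^{-1/2}$ in place of $\eta$. Given $\omega$, the bits are independent, and $\omega_j,\omega_l$ tend to zero in probability. Hence $\mathbb P(s^\top v\notin\{0,1\})\ge1/4-o(1)\ge1/5$.

Any $v$ with $Av$ binary is determined by $m$ independent rows of $A$ and its binary values on them. There are at most $(2n)^m$ choices of row indices and values. For each choice, condition on those rows and test the resulting $v$ on the others. The claim fails with probability at most $(2n)^m(4/5)^{n-m}+o(1)=o(1)$.

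*Competing branches coincide.* Fix $X$ and two binary labels $a,a'$ with $V_a\not\subseteq V_{a'}$. The coefficient vectors that $B_a$ maps into $V_{a'}$ form a proper subspace. There are finitely many pairs of labels, and the target's coefficient vector has a density. Almost surely, therefore, $y\in V_{a'}$ implies $V_a\subseteq V_{a'}$.

Since $\dim V_{a'}\le p$, such a label has $V_{a'}=V_a$. In particular, $B_{a'}$ has full column rank, so the $m$ patterns of $a'$ are linearly independent.

*Competing labels coincide.* Let $s'$ be a pattern of $a'$. The vector $(s'_ix_{i1})_{i\le n}$ is a column of $B_{a'}$, so

$$(s'_ix_{i1})_{i\le n}=B_a(X)\,\nu(X),$$

where $\nu=(\nu_0,\nu_1,\dots,\nu_m)$ has entries in the field $\mathbb Q(X)$. Almost surely the entries of $X$ are algebraically independent over $\mathbb Q$. With the labels held fixed, the equation is therefore an identity of rational functions. Differentiating with respect to $x_{i1}$ gives

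$$\Big(s'_i-\sum_jA_{ij}\nu_{j1}\Big)e_i=B_a\,\frac{\partial\nu}{\partial x_{i1}}\in V_a .$$

Because $e_i\notin V_a$, the coefficient on the left vanishes for every $i$. Thus $s'\in\operatorname{im}A$. By the first step, the patterns of $a'$ are the columns of $A$ in some order. This proves $b_{\rm lab}(y)=1$.

The argument applies to the label of any element of $\mathcal F_y$, including one with zero preactivations. After permuting its neurons, injectivity of $B_a$ gives $\beta_0'=\beta_0$ and $\alpha_j'u_j'=\alpha_ju_j\ne0$. So $u_j'$ is a multiple of $u_j$. The multiple is positive because the two vectors have the same pattern. □

*Proof of Corollary 3.* Consider a point of $\mathcal F_y$ that lies in a strict cell, has nonzero output weights, and has an injective branch matrix. Nearby points of the fiber have the same label and the same output signs. They therefore have the same $\beta_0$ and the same products $\alpha_ju_j$. It follows that the positive rescaling orbit of the point is open in $\mathcal F_y$. The orbit is also closed and path connected, so it is a path component.

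The solutions in Theorem 1 compute different functions, so their components remain distinct modulo permutations. Their labels are also distinct modulo permutations, since a label with an injective branch matrix determines the function from $y$. Taking $\kappa'=0.006$ proves the claims at $n=p$.

At $n=p+1$, Theorem 2 shows that the fiber is the union of the rescaling orbits of the $m!$ permutations of the target. These orbits are distinct because no two target neurons are proportional. □
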